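# Finding Every Planted Subgraph with Few Eigenvalues using Local Spectral Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Candogan and Chandrasekaran proposed that a graph planted inside a larger random graph can be found efficiently if it has few distinct eigenvalues. Their guarantee also requires incoherent eigenspaces and eigenvalue gaps of order $\sqrt n$, where $n$ is the size of the larger graph. We show that having few eigenvalues suffices by itself. A single polynomial-time test, which is told nothing about the planted graph, finds all but $\tilde O(n^{1-1/(2s)})$ vertices of any connected planted graph with $s+1$ distinct eigenvalues, with no false positives. Above this size, recovery is exact for walk-regular graphs. In particular, every strongly regular graph on at least $Cn^{3/4}(\log n)^{1/4}$ vertices is recovered exactly. We construct strongly regular graphs for which low-degree polynomials fail below $n^{3/4-\epsilon}$. In the Gaussian version of the problem, we prove a low-degree lower bound matching the exponent $1-1/(2s)$ for every $s\ge2$.

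## 1 Introduction

Searching a network for a copy of a prescribed pattern is a basic task in the analysis of biological and social data. The task is NP-hard, so it is natural to ask which patterns can be found efficiently when the rest of the network is random. Candogan and Chandrasekaran [6] singled out the patterns with few distinct eigenvalues. In this paper we prove that no further structural assumption is needed, and we study how the required size of the pattern depends on the number of eigenvalues.

Formally, let $\Gamma$ be a graph on $k$ vertices and fix $p\in(0,1)$. Place $\Gamma$ on a set $V\subseteq\{1,\dots,n\}$ by a uniformly random injection. Join each pair of vertices not contained in $V$ independently with probability $p$. The resulting graph $\mathfrak G$ contains $\Gamma$ as an induced subgraph, and the goal is to recover $V$ from $\mathfrak G$.

A clique can be found from vertex degrees when $k\gtrsim\sqrt{n\log n}$ [15], and by spectral or convex methods when $k\gtrsim\sqrt n$ [2, 3]. At the other extreme, a random $\Gamma$ is conjectured to be undetectable in polynomial time for $k\le n^{1-\epsilon}$ [1], and low-degree lower bounds support this conjecture [4]. Huleihel [12] gave efficient detection tests for general induced subgraphs whose edge density differs from $p$. There is also a general theory for models in which planting only raises edge probabilities [9, 13, 16]. Closer in spirit to our method, van der Poel, Mao and McKenna [20] recover a planted triangle-dense subgraph from local signed triangle counts.

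The closest earlier result is the analysis of the Schur-Horn relaxation in [6]. It requires an eigenspace of $\Gamma$ with Kruskal rank greater than $pk$, separated from the other eigenvalues by a gap of order $\sqrt{n-k}$. These conditions can fail badly for graphs with only three eigenvalues. For a Paley graph the relevant gap is $\sqrt k$, so the guarantee is confined to $k=\Omega(n)$.

### 1.1 Our Contributions

Let $\sigma=\sqrt{p(1-p)}$, and standardize the two adjacency matrices:
$$Y=\frac{A_{\mathfrak G}-p(J-I)}{\sigma},\qquad S=\frac{A_\Gamma-p(J-I)}{\sigma}.$$
Put
$$R(z)=(zI-Y/\sqrt n)^{-1},\qquad m(z)=\tfrac1n\operatorname{trace}R(z),\qquad \delta=\sqrt{\tfrac{\log n}{n}},\qquad \rho=\tfrac kn .$$
Let $\ell=\lceil\log n\rceil$ and $\mathcal Z=\{2\mathrm i+j/\ell: 1\le j\le \ell\}$. The *resolvent test* returns
$$\hat V=\Big\{u:\ \max_{z\in\mathcal Z}\Big|R_{uu}(z)-\frac1{z-m(z)}\Big|>\tau\delta\Big\},\tag{T}$$
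where $\tau$ is a constant depending only on $p$. The test costs $\ell$ matrix inversions and uses neither $\Gamma$ nor $k$.

Say that a graph or symmetric matrix has *type $(s,t)$* if deleting at most $t$ of its eigenvalues, counted with multiplicity, leaves at most $s$ distinct values. A connected graph with $s+1$ distinct eigenvalues has type $(s,1)$. Our main result, Theorem 1, states that for every graph of type $(s,t)$, with high probability,
$$\hat V\subseteq V\qquad\text{and}\qquad |V\setminus\hat V|\ \lesssim\ s^2\,n^{1-\frac1{2s}}(\log n)^{\frac1{2s}}+t\sqrt n .$$
Recovery is exact if $k$ exceeds this bound and $\Gamma$ is *walk-regular*, meaning that every power of $A_\Gamma$ has constant diagonal. Vertex-transitive graphs and distance-regular graphs are walk-regular. There is no assumption on eigenvalue gaps, coherence or density.

The test does not rely on large eigenvalues. For a Paley graph at $p=1/2$, the planted block has norm $\sqrt k$, far below the norm $2\sqrt n$ of the noise. Informally, the test succeeds because $S/\sqrt n$ can blend in only if its spectrum imitates a semicircle law of variance $\rho$. A measure with $s$ atoms cannot match the first $2s$ moments of that law. This leaves a discrepancy of order $\rho^s$, which is visible once it exceeds $\delta$.

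**Specialization to strongly regular graphs.** For $s=1$ we obtain the planted clique threshold up to a factor $\sqrt{\log n}$. For $s=2$ we recover every strongly regular graph with $k\gtrsim n^{3/4}(\log n)^{1/4}$. Theorem 2 shows that this exponent is optimal in the low-degree model. There are strongly regular graphs with $k$ of order $n^{3/4-\epsilon}$ that polynomials of degree $c_\epsilon\log^2 n$ cannot locate, even with full knowledge of $\Gamma$.

**Weighted graphs.** In the *Gaussian model*, $Y$ is a GOE matrix whose block on $V$ is replaced by a real symmetric matrix $S$. The noise has variance $1$ off the diagonal and $2$ on it. Theorem 1 holds in this model as well, and Theorem 3 gives a matching lower bound against polynomials of any fixed degree, for every $s\geq2$.

Low-degree bounds are unconditional statements about polynomial estimators. They are standard evidence of computational hardness [24], but they do not rule out all efficient algorithms.

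### 1.2 Paper Outline

Section 2 contains the deterministic part of the argument. Section 3 analyzes the noise and proves the recovery guarantee. Section 4 proves the lower bounds, and Section 5 lists open questions.

**Notation.** We write $J$ for the all-ones matrix, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the operator norm, and $(n)_v=n(n-1)\cdots(n-v+1)$. The Stieltjes transform of a probability measure $\mu$ on $\mathbb R$ is $g_\mu(\zeta)=\int(\zeta-x)^{-1}d\mu(x)$. For $\operatorname{Im}\zeta>0$ it satisfies $\operatorname{Im}g_\mu(\zeta)<0$ and $|g_\mu(\zeta)|\le1/\operatorname{Im}\zeta$. Logarithms are natural and $n\ge3$. In Sections 2 and 3 we index $S$ by $V$, and implicit constants depend only on $p$.

## 2 Properties of Spectral Measures with Few Atoms

Let $X=S/\sqrt n$. For $u\in V$ define
$$g_u(\zeta)=\big((\zeta I-X)^{-1}\big)_{uu},\qquad g_*(\zeta)=\Big(\zeta-\frac1n\sum_{u\in V}g_u(\zeta)\Big)^{-1}.$$
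The function $g_u$ is the Stieltjes transform of a probability measure on the eigenvalues of $X$, called the *local spectral measure* at $u$.

The function $g_*$ is also the Stieltjes transform of a probability measure. To see this, border the diagonal matrix of eigenvalues of $X$ by a new row and column, with entries $n^{-1/2}$ and corner entry $0$. By the Schur complement formula, $g_*$ is the corner entry of the resolvent of this matrix.

Section 3 shows that (T) effectively compares $g_u$ with $g_*$. Here we show that these two functions are close for only a few vertices $u$.

### 2.1 Extrapolation toward the Real Axis

Call $\omega_1,\dots,\omega_s\in\mathbb C$ *admissible* if, for all $j$ and $l$,
$$\operatorname{Im}\omega_j\ge2,\qquad|\omega_j|\le3,\qquad|\omega_j-\omega_l|\ge\frac{|j-l|}{3s}.$$
The next lemma is a rational form of the classical error estimate for Gaussian quadrature. Related moment comparisons appear in [25]. It imposes no condition on the location or spacing of the atoms.

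**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $\mu,\nu$ be probability measures on $\mathbb R$, with $\nu$ supported on at most $s$ points. Suppose $|g_\mu-g_\nu|\le\varepsilon$ at admissible points $\omega_1,\dots,\omega_s$. Then for $\zeta=\lambda+\mathrm i\eta$ with $|\lambda|\le11$ and $0<\eta\le1$,*
$$|g_\mu(\zeta)-g_\nu(\zeta)|\le\Big(\frac{C_0}{\eta}\Big)^{2s}\frac{\varepsilon}{\eta}.$$

*Proof.* Put $\omega_{s+j}=\bar\omega_j$. The hypothesis holds at these points too. Let $P$ be a monic polynomial of degree $s$ with real roots that vanishes on the support of $\nu$. Let $Q(x)=\prod_{j\le 2s}(x-\omega_j)$. Then
$$\Phi(x):=\frac{P(x)^2}{Q(x)}=1+\sum_{j\le2s}\frac{c_j}{x-\omega_j},\qquad c_j=\frac{P(\omega_j)^2}{Q'(\omega_j)}.$$
We have $\Phi\ge0$ on $\mathbb R$ and $\int\Phi\,d\nu=0$. Hence $\int|\Phi|\,d\mu\le\varepsilon\sum_j|c_j|$.

Now integrate the identity
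$$\frac{\Phi(\zeta)}{\zeta-x}=\frac{\Phi(x)}{\zeta-x}+\sum_{j\le 2s}\frac{c_j}{(\zeta-\omega_j)(\omega_j-x)}$$
against $\mu-\nu$. Since $|\zeta-x|\ge\eta$ and $|\zeta-\omega_j|\ge1$, we obtain
$$|g_\mu(\zeta)-g_\nu(\zeta)|\le\frac{2\varepsilon}{\eta}\sum_{j\le2s}\Big|\frac{P(\omega_j)}{P(\zeta)}\Big|^2\frac{|Q(\zeta)|}{|Q'(\omega_j)|}.$$
As $|\zeta-\omega_j|\le15$, we have $|Q(\zeta)|\le15^{2s}$, and $|\omega_j-x|/|\zeta-x|\le16/\eta$ for all real $x$. Thus $|P(\omega_j)/P(\zeta)|\le(16/\eta)^s$. Finally, for $j\le s$,
$$|Q'(\omega_{s+j})|=|Q'(\omega_j)|\ge\frac{(j-1)!\,(s-j)!}{(3s)^{s-1}}\ge(6e)^{-s}.$$
These bounds prove the lemma. ∎

### 2.2 Few Planted Vertices Can Imitate Noise

A measure with few atoms has a heavy atom, and its Stieltjes transform is large near that atom. If many of the $g_u$ are large there, the definition of $g_*$ forces $g_*$ to be small. Lemma 1 transfers this discrepancy to the admissible points.

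**Proposition 2.** *For each $a\ge1$ there is a constant $C$ such that the following holds. Suppose $X$ differs by a matrix of rank at most $t+1$ from a symmetric matrix $\tilde X$ with at most $s$ distinct eigenvalues. Let $\omega_1,\dots,\omega_s$ be admissible, and put*
$$U=\{u\in V:\ |g_u(\omega_j)-g_*(\omega_j)|\le a\delta\text{ for all }j\}.$$
*Then $|U|\le Cs^2n\delta^{1/s}+(t+1)/\delta$.*

*Proof.* Suppose the bound fails for a large constant $C$. As $|U|\le n$, we have
$$\delta\le\delta^{1/s}<\frac1{Cs^2}.\tag{1}$$
Let $g_U$ be the average of $g_u$ over $U$. Let $\nu$ be the average over $U$ of the local spectral measures of $\tilde X$, so that $\nu$ has at most $s$ atoms.

The resolvents of $X$ and $\tilde X$ differ by a matrix of rank at most $t+1$ and norm at most $2/\operatorname{Im}\zeta$. The sum of the absolute values of its diagonal entries is at most its nuclear norm. Since $|U|\ge(t+1)/\delta$,
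$$|g_U(\zeta)-g_\nu(\zeta)|\le\frac{2\delta}{\operatorname{Im}\zeta}.\tag{2}$$
In particular, $|g_\nu(\omega_j)-g_*(\omega_j)|\le\varepsilon:=(a+1)\delta$ for all $j$.

We have $|g_*(\omega_1)|\ge2/7$, so $|g_\nu(\omega_1)|\ge1/4$ by (1). On the other hand, $|g_\nu(\omega_1)|\le\frac12\nu([-11,11])+\frac18$. Therefore $\nu$ has an atom $\lambda\in[-11,11]$ of mass at least $1/(4s)$.

Set $\eta=C_0(8s\varepsilon)^{1/(2s)}$ and $\zeta=\lambda+\mathrm i\eta$. Then $\eta^2\le C'\delta^{1/s}$ with $C'$ depending only on $a$, and $\eta\le1$ by (1). The atom gives $-\operatorname{Im}g_\nu(\zeta)\ge1/(4s\eta)$. Lemma 1 now yields the first inequality below, and (1) and (2) yield the second:
$$|g_*(\zeta)|\ge\frac1{8s\eta},\qquad-\operatorname{Im}g_U(\zeta)\ge\frac1{8s\eta}.$$
Every $g_u(\zeta)$ has negative imaginary part, so
$$8s\eta\ \ge\ \frac{1}{|g_*(\zeta)|}\ \ge\ \operatorname{Im}\Big(\zeta-\frac1n\sum_{u\in V}g_u(\zeta)\Big)\ \ge\ \frac{|U|}{8s\eta\, n}.$$
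Thus $|U|\le64C's^2n\delta^{1/s}$, which is a contradiction for large $C$. ∎

## 3 Recovering Subgraphs Planted in Random Graphs

Throughout this section we condition on the placement of $S$.

### 3.1 The Diagonal of the Resolvent

The following result is a self-consistent equation of a kind familiar from deformed Wigner matrices [11, 19]. We give a proof because we need it uniformly in $S$, whose norm may be much larger than that of the noise.

**Proposition 3.** *In either model, and for any $S$, there are deterministic points $\omega(z)$, $z\in\mathcal Z$, with*
$$\operatorname{Im}\omega(z)\ge2,\qquad|\omega(z)|\le3,\qquad|\omega(z)-\omega(z')|\ge\tfrac34|z-z'|,$$
*such that the following hold for all $z\in\mathcal Z$ with probability at least $1-1/n$:*

1. *$|R_{uu}(z)-g_u(\omega(z))|\le C_1\delta$ for all $u\in V$;*
2. *$|R_{uu}(z)-g_*(\omega(z))|\le C_1\delta$ for all $u\notin V$;*
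3. *$|(z-m(z))^{-1}-g_*(\omega(z))|\le C_1\delta$.*

*The constant $C_1$ depends only on $p$.*

*Proof.* Consider the graph model first. Extend $X$ by zeros and write $Y/\sqrt n=X+W$. Call $\{a,b\}$ a *noise pair* if $a\ne b$ and $\{a,b\}\not\subseteq V$. On noise pairs the entries $W_{ab}$ are independent and centered, and take two values that differ by $\gamma=1/(\sigma\sqrt n)$. All other entries of $W$ vanish.

Fix $z\in\mathcal Z$. The matrix $R=R(z)$ is complex symmetric with $\|R\|\le1/2$.

*Concentration.* Let $\tilde R$ be the resolvent after flipping the noise pair $\{a,b\}$. Let $E_{ab}=e_ae_b^\top+e_be_a^\top$. The resolvent identity gives $\|\tilde R-R\|\le\gamma$ and
$$\tilde R-R=\pm\gamma RE_{ab}R+\gamma^2RE_{ab}\tilde RE_{ab}R.$$
Hence
$$|\tilde R_{uu}-R_{uu}|\le2\gamma|R_{ua}||R_{ub}|+\gamma^2\big(|R_{ua}|^2+|R_{ub}|^2\big).$$
As $\sum_a|R_{ua}|^2\le1$, the squares of these differences sum over all noise pairs to $O(\gamma^2+n\gamma^4)=O(1/n)$.

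We use the following inequality [5, Theorem 6.7]. If a function $f$ of independent variables satisfies $\sum_i(f-\inf_{x_i}f)^2\le v$ everywhere, then $\mathbb P(f>\mathbb Ef+x)\le e^{-x^2/(2v)}$. Applied to $\pm\operatorname{Re}R_{uu}$ and $\pm\operatorname{Im}R_{uu}$, it gives
$$\mathbb P\big(|R_{uu}-\mathbb ER_{uu}|>x\big)\le4e^{-cnx^2}.\tag{3}$$

*Expectation.* Put $m_0=\frac1n\sum_{b\notin V}R_{bb}$ and $\omega(z)=z-\mathbb Em_0$. The stated properties of $\omega$ follow from $\operatorname{Im}m_0\le0$, $|m_0|\le1/2$ and $\|R(z)-R(z')\|\le|z-z'|/4$.

Let $\Delta$ be the diagonal matrix with entries $\mathbb Em_0$ on $V$ and $\mathbb Em$ off $V$. Let $M=(zI-X-\Delta)^{-1}$. The entries of $\Delta$ have nonpositive imaginary part, so $\|M\|\le1/2$. From $R-M=M(W-\Delta)R$ we get
$$\mathbb ER_{uu}-M_{uu}=\sum_{a,b}M_{ua}\,\mathbb E[W_{ab}R_{bu}]-\sum_aM_{ua}\Delta_{aa}\,\mathbb ER_{au}.\tag{4}$$
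For a noise pair, the resolvent with the edge present minus the resolvent with it absent equals $\gamma\tilde RE_{ab}R$. Since $p(1-p)\gamma^2=1/n$,
$$\mathbb E[W_{ab}R_{bu}]=\tfrac1n\,\mathbb E\big[\tilde R_{bb}R_{au}+\tilde R_{ba}R_{bu}\big].\tag{5}$$
Substitute (5) into (4). We bound three contributions by the Cauchy-Schwarz inequality.

- Replacing $\tilde R$ by $R$ costs at most $\frac\gamma n\,\mathbb E\sum_{a,b}|M_{ua}|(|R_{au}|+|R_{bu}|)\le2\gamma$.
- The terms $R_{ba}R_{bu}$ then contribute at most $\frac1n\sum_a|M_{ua}|\le n^{-1/2}$.
- For fixed $a$, the sum of $R_{bb}/n$ over noise pairs $\{a,b\}$ is $m_0$ if $a\in V$, and $m+O(1/n)$ otherwise. So the remaining terms cancel the last sum in (4) up to $\mathbb E|m_0-\mathbb Em_0|+\mathbb E|m-\mathbb Em|+O(1/n)$. By (3), this is $O(n^{-1/2})$.

Thus $\mathbb ER_{uu}=M_{uu}+O(n^{-1/2})$ for every $u$. For $u\in V$ we have $M_{uu}=g_u(\omega)$. For $u\notin V$,
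$$M_{uu}=\frac1{z-\mathbb Em}=\Big(\omega-\frac1n\sum_{a\in V}\mathbb ER_{aa}\Big)^{-1}=g_*(\omega)+O(n^{-1/2}).$$
All three claims now follow from (3) and a union bound.

In the Gaussian model, first delete the diagonal noise. With probability at least $1-n^{-2}$ this changes $R$ by $O(\delta)$ in norm. The entry $R_{uu}$ is an $O(n^{-1/2})$-Lipschitz function of the remaining noise entries of $Y$, so Gaussian concentration gives (3). Gaussian integration by parts gives (5) with $\tilde R=R$. The rest of the proof is unchanged. ∎

### 3.2 Main Result

We take $\tau=2C_1$ in (T), where we may assume $C_1\ge1$.

**Theorem 1.** *There is a constant $C$ depending only on $p$ such that the following holds. Let $\Gamma$ be any graph of type $(s,t)$ or, in the Gaussian model, let $S$ be any symmetric matrix of type $(s,t)$. Put*
$$K=C\Big(s^2\,n^{1-\frac1{2s}}(\log n)^{\frac1{2s}}+t\sqrt n\Big).$$
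*With probability at least $1-1/n$, the resolvent test satisfies*
$$\hat V\subseteq V\qquad\text{and}\qquad|V\setminus\hat V|\le K.$$
*If $\Gamma$ is walk-regular and $k>K$, then $\hat V=V$ on the same event.*

*Proof.* Work on the event of Proposition 3. Claims 2 and 3 give $\hat V\subseteq V$. If $s>\ell$, then $K\ge n$ and nothing remains to be proved.

Otherwise, choose $s$ points of $\mathcal Z$ with consecutive spacing $\lfloor \ell/s\rfloor/\ell\ge1/(2s)$. Their images $\omega_1,\dots,\omega_s$ under $\omega$ are admissible. By claims 1 and 3, the set $V\setminus\hat V$ is contained in the set $U$ of Proposition 2 with $a=4C_1$.

Moving the exceptional eigenvalues to one of the $s$ remaining values is a perturbation of rank at most $t$. In the graph model, the term $-pJ$ in $S$ adds at most one to the rank, and the term $pI$ only shifts the spectrum. So Proposition 2 applies. Since $1/\delta\le\sqrt n\le n\delta^{1/s}$, it gives $|U|\le K$.

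If $\Gamma$ is walk-regular, then it is regular, and every power of $S$ is a polynomial in $A_\Gamma$ plus a multiple of $J$. Hence $g_u$ does not depend on $u$, and $U$ is either empty or all of $V$. When $k>K$ it must be empty. ∎

**Remark 4.** Exact recovery requires some hypothesis beyond few eigenvalues. Let $\Gamma$ be a star with $\lfloor pk\rfloor$ leaves together with isolated vertices, and let $k\le n/2$ be large. This graph has three distinct eigenvalues. On the order of $n/\sqrt k$ outside vertices have exactly $\lfloor pk\rfloor$ neighbors among its noncentral vertices, and any of them could be the center.

### 3.3 Specializations of Theorem 1

Distance-regular graphs of diameter $s$ are walk-regular of type $(s,1)$. So are all unions of classes in a symmetric association scheme with $s$ classes. These graphs are recovered exactly once $k\ge Cs^2n^{1-1/(2s)}(\log n)^{1/(2s)}$. For strongly regular graphs, the same test also takes advantage of large eigenvalues when they are present.

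**Corollary 5.** *Let $\Gamma$ be strongly regular, with $d_a$ common neighbors for adjacent pairs and $d_{na}$ for nonadjacent pairs. There is a constant $C$ depending only on $p$ such that $\hat V=V$ with probability at least $1-1/n$, provided*
$$k\ge Cn^{3/4}(\log n)^{1/4}\qquad\text{or}\qquad k\cdot\min\{\sqrt n,\,|d_a-d_{na}|\}\ge Cn\sqrt{\log n}.$$

*Proof.* The first case is Theorem 1 with $(s,t)=(2,1)$. In the second case we may therefore assume $\rho^2=O(\delta)$. The hypothesis also gives $k\geq\sqrt n$ and $\delta\le1/C$. It suffices to rule out $U=V$.

The eigenvalues of $X$ on $\mathbf 1^\perp$ satisfy $x^2=cx+b$, where $b$ is real and $c=(d_a-d_{na}+2p)/(\sigma\sqrt n)$. Their mean is $O(n^{-1/2})$, because $X$ has trace zero. Let $\omega=\omega_1$, and let $g=g_u(\omega)+O(1/k)$ be the average of $1/(\omega-x)$ over these eigenvalues. Averaging the identity $(\omega-c)\frac{x}{\omega-x}=x+\frac b{\omega-x}$ gives
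$$(\omega-c)(\omega g-1)=bg+O(n^{-1/2}).$$
If $U=V$, then $|g|\ge1/4$ and $\omega g-1=\rho g^2+O(\delta)$. In particular $g=1/\omega+O(\rho+\delta)$. It follows that
$$b=\frac{\rho(\omega-c)}{\omega}+O\big(\delta(1+|c|)\big).$$
Taking imaginary parts gives $\rho\min\{1,|c|\}=O(\delta)$. This contradicts the hypothesis when $C$ is large. ∎

For a primitive strongly regular graph and fixed $p$, the main theorem of [6] requires $n-k=O(\lambda^2)$, where $\lambda$ is the largest absolute value of a nontrivial eigenvalue. Since $\lambda^2\le|d_a-d_{na}|\lambda+k$, this forces $k=\Omega(n)$ or $|d_a-d_{na}|=\Omega(\sqrt n)$. Corollary 5 therefore covers that range whenever $k\gtrsim\sqrt{n\log n}$.

## 4 Lower Bounds for Low-Degree Polynomials

In the graph model, the obstacle to approximate recovery is computational. The probability that some induced copy of $\Gamma$ has at least $j$ vertices outside $V$ is at most $n^k\max\{p,1-p\}^{j(k-1)/2}$. Thus exhaustive search finds all but $O(\log n)$ vertices of $V$.

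In this section we consider the graph model with $p=1/2$ and the Gaussian model. Following Schramm and Wein [21], let $\xi$ be the indicator of the event $1\in V$, and define
$$\operatorname{Corr}_D^2=\sup_{\deg f\le D}\frac{\mathbb E[\xi f(Y)]^2}{\mathbb E[f(Y)^2]}.$$
The least mean squared error of a degree-$D$ estimator of $\xi$ is $\rho-\operatorname{Corr}_D^2$. A constant achieves the ratio $\rho^2$, whereas a perfect estimator would achieve $\rho$. So if $\rho\to0$ and $\operatorname{Corr}_D^2=O(\rho^2)$, the error is asymptotically that of ignoring the data. Implicit constants may now depend on all parameters that are declared fixed.

### 4.1 A Sufficient Condition for Hardness

A *pattern* $F$ is a simple graph in the graph model, and a multigraph with loops in the Gaussian model. Isolated vertices are allowed. We write $v(F)$, $e(F)$ and $c(F)$ for its numbers of vertices, edges and components.

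For an injection $\phi$ from the vertices of $F$ to the indices of a symmetric matrix $M$, put
$$h_F(M,\phi)=\prod_{\{a,b\}}h_{F_{ab}}\big(M_{\phi(a)\phi(b)}\big).$$
Here $F_{ab}$ is the edge multiplicity, and $h_j$ is the orthonormal polynomial of degree $j$ for the noise distribution of that entry. In the graph model, $h_F$ is the product of the entries along the edges. In the Gaussian model it is a product of Hermite polynomials. We omit $\phi$ when it is the inclusion map.

Define the *signed count* $N(F)=\sum_\phi h_F(S,\phi)$, with $N(\emptyset)=1$. Its cumulant over components is
$$\kappa(F)=\sum_{\mathcal Q}(-1)^{|\mathcal Q|-1}(|\mathcal Q|-1)!\prod_{I\in\mathcal Q}N(F_I).\tag{6}$$
Here $\mathcal Q$ ranges over partitions of the set of components of $F$, and $F_I$ is the union of the components in $I$.

Let $\mathcal P_D$ be the set of patterns with at most $D$ edges on subsets of $\{1,\dots,n\}$ that contain the vertex $1$ and have no isolated vertex other than possibly $1$.

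The next lemma uses the dual certificate method of Sohn and Wein [22]. Our certificate deals exactly with the dependence caused by sampling without replacement. See [7] for another approach to such dependence.

**Lemma 6.** *For fixed $S$ and $n-k>2D$,*
$$\operatorname{Corr}_D^2\le\sum_{\beta\in\mathcal P_D}\frac{\kappa(\beta)^2}{(n)_{v(\beta)}\,(n-k)_{v(\beta)}}.$$

*Proof.* The functions $h_\alpha(Y)$, $\alpha\in\mathcal P_D$, span the polynomials of degree at most $D$. Averaging first over the noise gives $\mathbb E[\xi h_\alpha(Y)]=N(\alpha)/(n)_{v(\alpha)}$.

Let $Z_\beta$ equal $h_\beta(Y)$ if no vertex of $\beta$ lies in $V$, and $0$ otherwise. These variables are orthogonal, and $\mathbb EZ_\beta^2=(n-k)_{v(\beta)}/(n)_{v(\beta)}$.

Given the placement, $Z_\beta h_\alpha(Y)$ has mean zero unless $\beta$ avoids $V$ and the edges of $\alpha$ not contained in $V$ are exactly those of $\beta$. This requires $\beta$ to be a union of components of $\alpha$, including the component of $1$. We write this relation as $\beta\preceq\alpha$. When it holds,
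$$\mathbb E[Z_\beta h_\alpha(Y)]=N(\alpha\setminus\beta)\,\frac{(n-k)_{v(\beta)}}{(n)_{v(\alpha)}}.$$
Set $Z=\sum_\beta\kappa(\beta)Z_\beta/(n-k)_{v(\beta)}$. The moment-cumulant recursion
$$N(\alpha)=\sum_{\beta\preceq\alpha}\kappa(\beta)N(\alpha\setminus\beta)$$
shows that $\mathbb E[Zf]=\mathbb E[\xi f]$ whenever $\deg f\le D$. By Cauchy-Schwarz, $\operatorname{Corr}_D^2\le\mathbb EZ^2$, which is the stated sum. ∎

For $\theta\in[1/2,1]$, define the weight $\operatorname{wt}(F)=\theta\,v(F)+(1-\theta)\,c(F)$.

**Proposition 7.** *Fix $\epsilon>0$, $B>0$ and $\theta\in[1/2,1]$, and let $k^{2\theta}\le n^{1-\epsilon}$. Let $D\le(\epsilon\log n/10)^2$ in the graph model, and let $D$ be fixed in the Gaussian model. Suppose $S$ is random and satisfies*
$$|\mathbb EN(F)|\le(2v)^{Bv}\,k^{\operatorname{wt}(F)}\tag{7}$$
*for every pattern with $1\le v\le4D+2$ vertices and at most $2D$ edges. Then $\mathbb E_S\operatorname{Corr}_D^2(S)=O(\rho^2)$ as $n\to\infty$, where $\operatorname{Corr}_D^2(S)$ is computed with $S$ known.*

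*Proof.* A product $N(F_1)\cdots N(F_r)$ is a sum over tuples of injections. Group the tuples according to which vertices have the same image, and call each such identification a *gluing*.

Within a gluing, two factors involve the same entry of $S$ only if both endpoints are merged vertices. Expand such products in the basis $h_j$. In the graph model the gluing then contributes a single count $N(F')$, since $S_{ab}^2=1$ for $a\ne b$. In the Gaussian model it contributes a bounded linear combination of such counts. In both cases the number of edges does not increase.

Suppose the gluing lowers the number of vertices by $d$, and that $c_0$ components of the $F_i$ contain no merged vertex. There are at most $d$ merged vertices. Every component of $F'$ contains one of them or is among the $c_0$ untouched components. So $c(F')\le c_0+d$, and since $\theta\ge1/2$,
$$\operatorname{wt}(F')\le\theta\sum_iv(F_i)+(1-\theta)c_0.\tag{8}$$

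Let $F$ have $v\le2D+1$ vertices and at most $D$ edges. Two copies of $F$ have at most $(2v)^{2v}$ gluings, so (7) and (8) give
$$\mathbb EN(F)^2\le(2v)^{O(v)}k^{2\operatorname{wt}(F)}.\tag{9}$$

Next suppose $F$ has components $F_1,\dots,F_c$ with $c\ge2$. Expand (6) over tuples of injections of the $F_i$. The coefficient of a tuple is the cumulant of the set function
$$I\mapsto\mathbf 1\{\text{the images of the }F_i,\ i\in I,\text{ are pairwise disjoint}\}.$$
This coefficient depends only on the gluing, and its absolute value is at most $c^c$. It vanishes if some component is untouched, because the set function then factorizes. So only gluings with $c_0=0$ contribute. By (8), (9) and the triangle inequality,
$$\mathbb E\kappa(F)^2\le(2v)^{O(v)}k^{2+2\theta(v-1)}.$$
For $c=1$ this bound is just (9).

Let $P_v$ be the number of patterns with at most $D$ edges on $v$ labeled vertices. It is bounded in the Gaussian model. In the graph model $P_1=1$, and
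$$P_v\le\sum_{j\le D}\frac{v^{2j}}{j!}\le\sum_{j\geq0}\frac{(v^2D)^j}{(j!)^2}\le e^{2v\sqrt D}\le n^{\epsilon v/5}.$$
At most $n^{v-1}P_v$ members of $\mathcal P_D$ have $v$ vertices. For large $n$, the corresponding denominators in Lemma 6 are at least $(n/2)^{2v}$. Therefore
$$\mathbb E_S\operatorname{Corr}_D^2(S)\le\rho^2\sum_{v=1}^{2D+1}P_v\,(2v)^{O(v)}\,n^{-\epsilon(v-1)}.$$
The term $v=1$ of the sum is $O(1)$. Each term with $v\ge2$ is at most $(n^{-3\epsilon/10+o(1)})^v$, so these terms sum to $o(1)$. ∎

### 4.2 Strongly Regular Graphs that are Hard to Find

We assemble a Hadamard matrix from independently relabeled smaller ones, using the parallel classes of an affine plane. The construction is in the style of Wallis [23], Mathon [17] and Fon-Der-Flaass [10]. What we need from it is a bound on all signed counts.

Let $q=2^{2j+1}$ with $j\ge1$, and let $r=q/2$. Let $T\subset\mathbb F_q$ be the set of the $r$ elements of trace zero. The element $1$ has trace one, so $\mathbb F_q$ is the disjoint union of $T$ and $T+1$.

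For a *slope* $\lambda\in\mathbb F_q$, define a matrix $L_\lambda$ with rows indexed by $\mathbb F_q\times T$ and columns indexed by $T$:
$$(L_\lambda)_{(x,y),i}=\mathbf 1\{y+\lambda x=i\}-\mathbf 1\{y+\lambda x=i+1\}.$$
Each row has exactly one nonzero entry. Two distinct rows have their nonzero entries in the same column for at most two slopes.

The defining formula changes sign when $y$ is replaced by $y+1$. So an inner product of two columns is half of the corresponding sum over $\mathbb F_q^2$. This gives $L_\lambda^\top L_\lambda=qI$, and $L_\lambda^\top L_{\lambda'}=0$ for $\lambda\ne\lambda'$. The matrices $L_\lambda$ placed side by side form a square matrix, so also $\sum_\lambda L_\lambda L_\lambda^\top=qI$.

Make the following choices independently, for $a,b\in\{1,\dots,q\}$.

- For each $a$, choose a uniformly random bijection $b\mapsto\lambda_{ab}$ onto $\mathbb F_q$.
- For each $a<b$, choose uniformly random bijections $\pi,\pi':T\to\mathbb F_2^{2j}$. Define the Hadamard matrix $(B_{ab})_{i,i'}=(-1)^{\langle\pi(i),\pi'(i')\rangle}$, and put $B_{ba}=B_{ab}^\top$.

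Let $B_{aa}=(2I_4-J_4)^{\otimes j}$, which is a symmetric Hadamard matrix with unit diagonal. Define $H$ on $q$ *groups* of $qr$ indices each by the blocks
$$H^{(a,b)}=L_{\lambda_{ab}}B_{ab}L_{\lambda_{ba}}^\top .$$
Then $H$ is a symmetric $\pm1$ matrix with unit diagonal. The relations above give $H^2=q^2r\,I$.

Fix an index $o$. On the other $k=q^2r-1=2^{6j+2}-1$ indices, set $S_{uu}=0$, and $S_{uu'}=H_{ou}H_{uu'}H_{u'o}$ for $u\ne u'$. The identity $H^2=(k+1)I$ becomes
$$(S+I)\mathbf 1=-\mathbf 1,\qquad(S+I)^2=(k+1)I-J.$$
Hence $A_\Gamma=(S+J-I)/2$ defines a strongly regular graph. Its degree is $(k-3)/2$, and its other eigenvalues are $-1\pm\frac12\sqrt{k+1}$.

**Lemma 8.** *This random graph satisfies (7) for every nonempty pattern, with $\theta=2/3$ and an absolute constant $B$.*

*Proof.* Let $F$ have $v$ vertices and $c$ components, and put $w=v+1$. Fix an injection $\phi$ whose image meets $g$ groups. We claim that
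$$|\mathbb Eh_F(S,\phi)|\le(6w^2)^v\,q^{c-g}.\tag{10}$$
This is trivial if $6w^2>q$, so assume $6w^2\le q$.

The quantity $h_F(S,\phi)$ is a product of entries of $H$ over distinct unordered pairs from a set of $w$ indices. These pairs are the images of the edges of $F$, together with the pairs joining $o$ to the images of the odd-degree vertices. Call two distinct groups *linked* if one of these pairs joins them. At least $g-c$ pairs of groups are linked.

Call a slope $\lambda$ *bad for $a$* if two of the $w$ indices lie in group $a$ and have their nonzero entries in the same column of $L_\lambda$. At most $w^2$ slopes are bad for $a$.

Condition on all slopes. The factors coming from different linked pairs are then independent, and the factors within groups are fixed signs.

Consider a linked pair $a<b$ such that $\lambda_{ab}$ is not bad for $a$ and $\lambda_{ba}$ is not bad for $b$. Up to sign, its factor is a nonempty product of distinct entries of $B_{ab}$, lying in at most $w$ rows and $w$ columns. Fix one of these rows $i$. It contributes $(-1)^{\langle\pi(i),y\rangle}$, where $y$ is a nonempty sum of distinct values of $\pi'$. Conditioning on all but one summand shows that $\mathbb P(y=0)\le1/(r-w)$.

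If $y\ne0$, condition on $\pi'$ and on the values of $\pi$ at the other rows involved. A nontrivial character sums to zero, so the conditional mean is at most $(w-1)/(r-w)$ in absolute value. The mean of the factor is therefore at most $w/(r-w)\le4w/q$ in absolute value. Hence
$$|\mathbb Eh_F(S,\phi)|\le\mathbb E\prod_{\{a,b\}\text{ linked}}\Big(\mathbf 1\{\lambda_{ab}\text{ bad for }a\}+\mathbf 1\{\lambda_{ba}\text{ bad for }b\}+\frac{4w}q\Big).$$
The slopes are sampled without replacement within a group and independently across groups. So any $l$ specified slopes $\lambda_{ab}$ are all bad with probability at most $(w^2/q)^l$. Expanding the product gives the bound $(6w^2/q)^{g-c}$, which proves (10).

Finally, sort the injections by the partition of the vertices of $F$ into groups. There are at most $v^v$ partitions. A partition with $g$ parts arises from at most $q^gq^{2v}$ injections. Thus $|\mathbb EN(F)|\le(6vw^2)^vq^{2v+c}$, and the lemma follows from $q\le2k^{1/3}$. ∎

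**Theorem 2.** *Fix $\epsilon>0$, and let $p=1/2$ and $D\le(\epsilon\log n/10)^2$. For every $k=2^{6j+2}-1\le n^{3/4-\epsilon}$ with $j\geq1$, there is a strongly regular graph $\Gamma$ on $k$ vertices for which $\operatorname{Corr}_D^2=O(\rho^2)$.*

*Proof.* We have $k^{4/3}\le n^{1-\epsilon}$. Apply Proposition 7 and Lemma 8, and choose a realization of $S$ for which $\operatorname{Corr}_D^2(S)$ is at most its mean. ∎

### 4.3 Weighted Graphs with Any Number of Eigenvalues

Gaussian quadrature for the semicircle law on $[-2,2]$ has nodes and weights
$$x_i=2\cos\frac{i\pi}{s+1},\qquad w_i=\frac2{s+1}\sin^2\frac{i\pi}{s+1},\qquad1\le i\le s.$$
It is exact for polynomials of degree less than $2s$. Let $\Lambda$ be a $k\times k$ diagonal matrix whose entries are the $x_i$, with multiplicities $kw_i+O(1)$. Put
$$S=\sqrt k\,O\Lambda O^\top,\tag{11}$$
where $O$ is a Haar-distributed orthogonal matrix. This matrix has type $(s,0)$. Quadrature was used in a similar way to construct hard mixture models in [8].

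**Lemma 9.** *For fixed $s\ge2$ and a fixed pattern $F$, the matrix (11) satisfies $|\mathbb EN(F)|=O(k^{\operatorname{wt}(F)})$ with $\theta=s/(2s-1)$.*

*Proof.* Write $v,e,c$ for the parameters of $F$, and take its vertex set to be $\{1,\dots,v\}$. By symmetry, $\mathbb EN(F)=(k)_v\,\mathbb Eh_F(S)$. We prove the two bounds
$$|\mathbb Eh_F(S)|=O\big(k^{e/2-(v-c)}\big),\qquad|\mathbb Eh_F(S)|=O\big(k^{-e/2+e/(2s)}\big).\tag{12}$$
Their geometric mean with weights $1-\theta$ and $\theta$ is $O(k^{-(1-\theta)(v-c)})$, which gives the lemma.

*First bound.* Consider first the monomial $\prod S_{ab}^{F_{ab}}$. The law of $S$ is invariant under conjugation by diagonal sign matrices. So the mean of the monomial vanishes unless all degrees of $F$ are even. In that case, every multigraph obtained by identifying vertices of $F$ is bridgeless and has at most $c$ components.

We use a bound of Mingo and Speicher [18]. For a bridgeless multigraph with $c'$ components and $e$ edges, the sum of the corresponding monomial over all maps from its vertices to $\{1,\dots,k\}$ has absolute value at most $k^{c'}\|S\|^e$.

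By Möbius inversion, the sum over injections is $O(k^{c+e/2})$. Dividing by $(k)_v$ proves the first bound for the monomial. The polynomial $h_F$ is a combination of monomials obtained by deleting pairs of parallel edges. Each deletion lowers $e/2$ by one and $v-c$ by at most one, so the bound holds for $h_F$ too.

*Second bound.* Let $f(M)=\mathbb E_O\,h_F(OMO^\top)$, so that $\mathbb Eh_F(S)=f(\sqrt k\Lambda)$. Let $G$ be a $k\times k$ GOE matrix. Averaging over $O$ is an orthogonal projection in $L^2$, so
$$\mathbb Ef(G)^2=\mathbb E\big[h_F(G)\,h_F(OGO^\top)\big].$$
Given $O$, Wick's formula expresses the right side as a bounded combination of products of $e$ covariances, each of the form $O_{a'a}O_{b'b}+O_{a'b}O_{b'a}$. Since $\mathbb E|O_{ab}|^{2e}$ is of order $k^{-e}$, Hölder's inequality gives $\mathbb Ef(G)^2=O(k^{-e})$.

The polynomial $f$ is orthogonally invariant and has degree at most $e$. It is therefore a polynomial in
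$$\chi_i(M)=\operatorname{trace}(M/\sqrt k)^i-k\mu_i,\qquad1\le i\le e,$$
where $\mu_i$ is the $i$th moment of the semicircle law. If $\chi_i$ is given weight $i$, this polynomial has weighted degree at most $e$.

By Johansson's theorem [14], the vector $(\chi_i(G))_{i\le e}$ converges in law to a Gaussian vector with nonsingular covariance. It follows that, for large $k$, the coefficients of $f$ in the variables $\chi_i$ are $O((\mathbb Ef(G)^2)^{1/2})=O(k^{-e/2})$. Otherwise, normalizing the coefficients and applying Fatou's lemma along a subsequence would produce a nonzero polynomial that vanishes almost surely at this Gaussian vector.

At $M=\sqrt k\Lambda$, quadrature gives $\chi_i=O(1)$ for $i<2s$, while $\chi_i=O(k)$ for all $i\le e$. A monomial of weighted degree at most $e$ has at most $e/(2s)$ factors with $i\ge2s$. This proves the second bound in (12). ∎

**Theorem 3.** *Fix $s\ge2$, $\epsilon>0$ and $D$. In the Gaussian model, plant the random matrix (11), which has $s$ distinct eigenvalues. If $k\to\infty$ and $k\le n^{1-1/(2s)-\epsilon}$, then $\operatorname{Corr}_D^2=O(\rho^2)$.*

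*Proof.* With $\theta=s/(2s-1)$ we have $k^{2\theta}\le n^{1-\epsilon}$. Condition (7) involves finitely many patterns, so it follows from Lemma 9. Conditioning on $S$ and applying Cauchy-Schwarz gives $\operatorname{Corr}_D^2\le\mathbb E_S\operatorname{Corr}_D^2(S)$. Now apply Proposition 7. ∎

For the same instances with $k\ge n^{1-1/(2s)+\epsilon}$, Theorem 1 recovers all but a vanishing fraction of $V$.

## 5 Discussion

We have shown that a bounded number of distinct eigenvalues always allows almost all of a planted graph to be found at a size polynomially smaller than $n$. The exponent is matched by low-degree lower bounds for strongly regular graphs, and for weighted graphs with any fixed number $s\ge2$ of eigenvalues. Several questions remain.

**Unweighted graphs with more eigenvalues.** We have not proved that the exponent $1-1/(2s)$ is optimal for unweighted graphs when $s\ge3$. By Proposition 7, it would suffice to construct random graphs of type $(s,1)$ that satisfy (7) with $\theta=s/(2s-1)$. Arithmetic constraints on graph spectra may prevent this for some $s$.

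**Convex relaxations.** The Schur-Horn relaxation provides a certificate of optimality along with its solution, and the resolvent test does not. It would be interesting to find a convex program that recovers every strongly regular graph at $k=n^{3/4+o(1)}$.

**Stronger evidence of hardness.** In the construction of Section 4.2, each group has about $k^{2/3}$ vertices. This equals $\sqrt n$ exactly when $k=n^{3/4}$, which suggests looking for a reduction from the planted clique problem.
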